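\documentclass[letterpaper]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,cite}
\usepackage[noend]{algorithmic}
\usepackage{algorithm}

\newcommand{\D}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\hH}{\hat H}
\newcommand{\hK}{\hat K}

\newtheorem{theorem}{Theorem}
\newtheorem*{theoremprime}{Theorem 1$'$}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Order-free data-driven stabilization of continuous-time linear systems from about two settling times of input-output data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
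\maketitle

\begin{abstract}
Derivative-free methods that stabilize a continuous-time plant from input-output data rely on its order. In this paper the order is replaced by the assumption that some unknown controller achieves a given decay rate $\sigma$ with a given weighted $L^1$ gain $\gamma$. The plant is linear, time-invariant, and strictly proper. It may be unstable, multivariable, and infinite-dimensional. Let $\tau=(\ln\gamma)/\sigma$. A convex program turns one sufficiently narrow pulse test per input, of duration $2\tau+3/\sigma$, into an exponentially stabilizing controller. The admissible relative $L^1$ error, which covers disturbances, noise, and the initial condition, is $1/(240\gamma)$ for scalar plants and $1/(240\gamma^2)$ in general. Longer tests raise the latter to a constant times $1/\gamma$. Conversely, for $\gamma\ge400$, no method that returns a linear time-invariant controller succeeds on the whole class with tests of duration $2\tau-6/\sigma$, even without noise, or with relative noise $800/\gamma$, whatever the duration.
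\end{abstract}

\section{Introduction}

The purpose of this paper is to determine how long, and how accurate, an input-output experiment must be to stabilize a continuous-time linear time-invariant (LTI) plant whose order is unknown and possibly infinite. The starting point is \cite{possieri}, where a stabilizing controller is obtained from filtered data without differentiating any signal. That method needs the exact order and, in the multi-input multi-output (MIMO) case, equal observability indices. The removal of both requirements is left open there.

The order plays the same role in the closest related works. It is known in \cite{bosso1} and in the extensions to noisy data \cite{bosso2,wakaiki}. General observability indices are allowed in \cite{gao}, for exact data and a known state dimension. With exact data, a finite order can be read from a rank \cite{xie}. An unknown input delay is treated in \cite{dinh}, in discrete time and for a known undelayed order. A fundamental lemma for infinite-dimensional systems is given in \cite{lopez}. Shortest experiments and their noise tolerance are studied in \cite{peregudin} for a measured state of known dimension, and the absence of a common stabilizer for nearby plants is used as an obstruction to learning in \cite{zeng}.

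Two lines of work avoid the order. In \cite{zhang}, a discrete-time plant is stabilized with a number of samples that does not depend on the state dimension. That result excludes marginal modes, imposes a small-gain condition on the stable part, and depends on the Gramians of the unstable part. In worst-case identification, the finite-time bounds of \cite{helmicki,zames} concern stable plants with a known decay rate, while unstable plants are treated asymptotically \cite{tse} or in a loop that is already stable \cite{partington}.

Here the only prior information on the plant is that the control problem is solvable: some controller achieves decay rate $\sigma$ with weighted gain $\gamma$. The \emph{settling time} $\tau=(\ln\gamma)/\sigma$ then takes the place of the order. Let $\varepsilon$ be the relative $L^1$ error in a record of pulse responses, one per input. The results are as follows.
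\begin{enumerate}
\item[(i)] In the single-input single-output (SISO) case, a convex program yields a stabilizing LTI controller if the record has length $T\ge2\tau+3/\sigma$ and $\varepsilon\le1/(240\gamma)$.
\item[(ii)] In the MIMO case the same holds if $T\ge k(2\tau+3/\sigma)$ and $\varepsilon\le\gamma^{-1-1/k}/240$ for some integer $k\ge1$. Neither condition involves any dimension, observability index, or open-loop growth rate.
\item[(iii)] For $\gamma\ge400$, no choice of inputs and no method that returns an LTI controller works for the whole class if $T\le2\tau-6/\sigma$ or if $\varepsilon\ge800/\gamma$.
\end{enumerate}
Thus, for small enough errors, the minimal duration of a test is $2\tau+O(1/\sigma)$. This is an order-free counterpart of the classical fact that $2n$ Markov parameters determine a system of order $n$. The largest tolerable error is of order $1/\gamma$. Both limits are attained at once for SISO plants, and one at a time for MIMO plants.

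Several tools are borrowed. The closed loop is viewed as a projection, as in \cite{doyle}. Using it as the decision variable follows the input-output parameterization \cite{furieri} and its finite-horizon data-based version \cite{furieri2}. The proofs also use the standard correction of an approximate idempotent in a Banach algebra, a joint spectral radius argument \cite{rota}, and the conformal mapping method of \cite{khargonekar}.

\subsubsection*{Notation}
Let $\col(A,B)$ be the vertical concatenation of $A$ and $B$, let $e_j$ be the $j$th unit vector, and let $|\cdot|_1$ be the $1$-norm of a vector. A \emph{kernel} is a real matrix $F=F_0\delta+f$, where $\delta$ is the unit impulse and $f$ is locally integrable on $[0,\infty)$. The matrix $F_0$ is the \emph{direct term}, and $F$ is \emph{strictly proper} if $F_0=0$. Products of kernels are convolutions, so scalar kernels commute. A constant matrix $A$ stands for $A\delta$, and a kernel is identified with its Laplace transform when the latter exists. A square kernel with invertible direct term has an inverse kernel \cite[Chap.~2]{gls}. For $\alpha\ge0$, let
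\[
\|F\|_\alpha=\max_j\sum_i\Big(|F_{0,ij}|+\int_0^\infty\e^{\alpha t}|f_{ij}(t)|\,\D t\Big).
\]
Write $\|F\|=\|F\|_0$, and let $|F|_T$ be defined as $\|F\|$ with the integrals restricted to $[0,T]$. All these quantities are submultiplicative, and the square kernels with $\|F\|_\alpha<\infty$ form a Banach algebra. Splitting the integrals at $T$ gives
\begin{equation}\label{eq:split}
\|F\|\le|F|_T+\e^{-\sigma T}\|F\|_\sigma,\qquad\sigma\ge0.
\end{equation}

\section{The proposed order-free approach}\label{sec:approach}

Consider a plant $y=Pu$, where $P$ is a strictly proper $p\times m$ kernel, and let $q=m+p$. A \emph{controller} is an $m\times p$ kernel $K$. The $q\times q$ kernel
\[
H(P,K)=\col(I,P)\,(I-KP)^{-1}\,[\,I\ \ {-K}\,]
\]
maps $\col(d_1,d_2)$ to $\col(u,y)$ in the loop $u=d_1+K(y-d_2)$. It is the only kernel $H$ such that
\begin{equation}\label{eq:char}
H\col(I,P)=\col(I,P),\qquad H\col(K,I)=0,
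\end{equation}
because $\left[\begin{smallmatrix}I&K\\P&I\end{smallmatrix}\right]$ is invertible. It satisfies $H^2=H$ and $\tr H=m$, and its direct term has the form $\left[\begin{smallmatrix}I_m&*\\0&0\end{smallmatrix}\right]$. The controller \emph{stabilizes} $P$ if $\|H(P,K)\|<\infty$. It does so \emph{exponentially} if $\|H(P,K)\|_\alpha<\infty$ for some $\alpha>0$.

Fix $\sigma>0$ and $\gamma>1$, and let $\cS(\sigma,\gamma)$ be the class of plants that satisfy the following assumption.

\begin{assumption}\label{ass:plant}
There is a controller $K$ such that $H=H(P,K)$ satisfies $\|H\|_\sigma<\gamma$.
\end{assumption}

Neither $K$ nor $H$ is known. The part of $H$ after time $t$ has norm at most $\e^{-\sigma(t-\tau)}$, which explains the name given to
\[
\tau=(\ln\gamma)/\sigma .
\]
Every exponentially stabilizable plant lies in some $\cS(\sigma,\gamma)$. This includes all finite-dimensional plants. It also includes exponentially stabilizable and detectable semigroup systems with bounded input and output operators, such as many delay and diffusion equations \cite[Chap.~5]{curtain}.

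The data consist of a \emph{record} $Y:[0,T]\to\R^{p\times m}$, integrable and extended by zero. Its $j$th column is a measured response to a unit pulse on input $j$. Its accuracy $\varepsilon>0$ is defined as follows.

\begin{assumption}\label{ass:data}
There is a strictly proper $m\times m$ kernel $V$ such that
$|\col(I,Y)-\col(I,P)(I+V)|_T\le\varepsilon$.
\end{assumption}

Errors are thus allowed on both the input and the output. If $P$ is unstable, $Y-P$ may be very large. Section~\ref{sec:data} shows how to obtain such a record from pulses of finite width and a plant that is not at rest. The design procedure is Algorithm~\ref{alg}. It uses the series
\[
\varphi(x)=\frac{1-\sqrt{1-4x}}2=\sum_{j\ge1}c_jx^j,\quad c_j=\frac1j\binom{2j-2}{j-1},
\]
which satisfies $\varphi-\varphi^2=x$, $\varphi(1/4)=1/2$, and $\varphi(1/5)<0.28$.

\begin{algorithm}[htb]
\caption{Order-free data-driven design}\label{alg}
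\begin{algorithmic}[1]
\REQUIRE record $Y$ on $[0,T]$, parameters $\sigma,\gamma,\varepsilon$
\STATE let $W=\col(I_m,Y)$
\STATE find a $q\times q$ kernel $\hH$ with direct term $\left[\begin{smallmatrix}I_m&*\\0&0\end{smallmatrix}\right]$ and an $m\times q$ kernel $B$ such that, with $D=\hH-WB$,
\begin{equation}\label{eq:program}
\begin{gathered}
\|\hH\|_\sigma\le\gamma,\qquad\tr\hH=m,\\
|B|_T\le2\gamma,\qquad|BW-I|_T\le2\gamma\varepsilon,\\
|D|_T\le2\gamma\varepsilon,\qquad|DW|_T\le2\varepsilon,\\
|(I-\hH)W|_T\le2\gamma\varepsilon
\end{gathered}
\end{equation}
\STATE if there is no solution, report \textbf{failure}
\STATE let $X=\hH-\hH^2$, $\Phi=\sum_{j\ge1}c_jX^j$, and $N=\hH-\Phi$
\RETURN $\hK=-N_{11}^{-1}N_{12}$, where $[\,N_{11}\ N_{12}\,]$ are the first $m$ rows of $N$ and $N_{11}$ is $m\times m$
\end{algorithmic}
\end{algorithm}

Problem~\eqref{eq:program} is convex in $(\hH,B)$ and contains no derivative of the data. Its solution is only approximately a closed-loop map. For unstable plants, a controller read directly from such an approximation need not be stabilizing \cite{zheng}. The correction $\Phi$ removes this difficulty.

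\section{Data-driven modeling of the closed loop}\label{sec:model}

\subsection{Properties of the convex program}

In this subsection $m$ and $p$ are arbitrary and $4\gamma\varepsilon\le1$. Under Assumptions~\ref{ass:plant} and~\ref{ass:data}, define
\begin{gather*}
W_\star=\col(I,P)(I+V),\qquad E=W-W_\star,\\
B_\star=(I+V)^{-1}(I-KP)^{-1}[\,I\ \ {-K}\,].
\end{gather*}
Then
\begin{equation}\label{eq:true}
H=W_\star B_\star,\qquad B_\star W_\star=I,\qquad|E|_T\le\varepsilon .
\end{equation}

\begin{lemma}\label{lem:feasible}
Let Assumptions~\ref{ass:plant} and~\ref{ass:data} hold. Then $(H,B_\star)$ solves~\eqref{eq:program}, and all the inequalities are strict.
\end{lemma}

\begin{proof}
The top block of $E$ is $-V$, so $|V|_T\le\varepsilon\le1/4$. Since $(I+V)B_\star$ consists of the first $m$ rows of $H$, one has $|B_\star|_T\le\gamma/(1-\varepsilon)<2\gamma$. By~\eqref{eq:true},
\begin{align*}
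B_\star W-I&=B_\star E,& D&=-EB_\star,\\
(I-H)W&=(I-H)E,& DW&=-E(I+B_\star E).
\end{align*}
The remaining bounds follow from $|I-H|_T<2\gamma$ and $2\gamma\varepsilon<1$.
\end{proof}

For two projections with the same range, the product $(I-H_1)H_2$ is zero. The next lemma, proved in Appendix~\ref{app:products}, is a quantitative version of this fact for solutions of~\eqref{eq:program}. The size of $W$, which may grow exponentially with $T$, does not appear in it.

\begin{lemma}\label{lem:products}
Let $(H_1,B_1)$ and $(H_2,B_2)$ solve~\eqref{eq:program}, and let $X_i=(I-H_1)H_i$ for $i=1,2$. Every product $\Pi$ of $j\ge1$ factors taken from $\{X_1,X_2\}$ satisfies
\begin{equation}\label{eq:products}
\|\Pi\|\le\gamma\,(24\gamma\varepsilon)^j+(2\gamma^2)^j\e^{-\sigma T}.
\end{equation}
Moreover, $\|X_i\|_\sigma\le2\gamma^2$ and $|[\,I_m\ 0\,]X_1W|_T\le24\gamma\varepsilon$.
\end{lemma}

For $j=1$, the last term in~\eqref{eq:products} shows where two settling times come from. The data control $X_i$ on $[0,T]$, and each of its two factors contributes a factor $\gamma$ to the unobserved tail. The following lemma, proved in Appendix~\ref{app:loop}, describes the loop closed by $\hK$.

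\begin{lemma}\label{lem:loop}
Let Assumption~\ref{ass:plant} hold, let $(\hH,B)$ solve~\eqref{eq:program}, and suppose that $\sum_jc_j\|X^j\|<\infty$. Then $\hK$ is well defined and, with $X_\star=(I-\hH)H$,
\begin{equation}\label{eq:loop}
(I-\Phi-X_\star)\,H(P,\hK)=N .
\end{equation}
\end{lemma}

\begin{remark}
Finitely many decision variables suffice. Truncate $(H,B_\star)$ to $[0,T]$ and average the integrable parts over the cells of a grid. This preserves the direct terms and the trace, and by Lemma~\ref{lem:feasible} it preserves the inequalities if the grid is fine enough. The results below hold for any solution of~\eqref{eq:program}, so the grid can be refined until one is found. No bound on its size is claimed.
\end{remark}

\subsection{Gathering the record}\label{sec:data}

Let $\pi_h$ equal $1/h$ on $[0,h]$ and $0$ elsewhere. Let $w=\col(u,y)$ be a locally integrable trajectory of the plant on $\R$ that vanishes before some time. In test $j$, the input on $[t_j,t_j+T]$ is
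\[
u(t)=a_j\pi_h(t-t_j)e_j+d(t),\qquad a_j>0,
\]
and $y+v$ is measured. The disturbance $d$ and the noise $v$ are unknown. The earlier input is arbitrary and determines the initial condition of the test. The tests may belong to one trajectory or to different ones. Set
\[
Y(t)e_j=(y+v)(t_j+t)/a_j,\qquad t\in[0,T].
\]

The kernel $G=(I-H)\col(I_m,0)$ is strictly proper and integrable. Hence $\omega(h)=\|G-G\pi_h\|$ tends to $0$ with $h$. If each column of $G$, extended by zero, has total variation at most $\Omega$, then $\omega(h)\le\Omega h/2$. A bandwidth bound $\Omega$ of this kind is used only to choose $h$. The next proposition is proved in Appendix~\ref{app:data}.

\begin{proposition}\label{prop:data}
Let Assumption~\ref{ass:plant} hold. Then Assumption~\ref{ass:data} holds if, for $j=1,\dots,m$,
\begin{multline*}
\omega(h)+\frac1{a_j}\int_{t_j}^{t_j+T}\big(|d(t)|_1+|v(t)|_1\big)\D t\\
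+\frac\gamma{a_j}\int_{-\infty}^{t_j}\e^{-\sigma(t_j-t)}|w(t)|_1\,\D t\le\varepsilon .
\end{multline*}
\end{proposition}

\begin{remark}
With $t_j=(j-1)T$, the record comes from a single trajectory of duration $mT$. Given bounds on $d$, $v$, and the weighted history before time $0$, an admissible $a_j$ can be computed from the measurements taken before $t_j$. As in \cite{chen}, the amplitudes may have to grow rapidly with $j$.
\end{remark}

\section{The single-input single-output case}\label{sec:siso}

For $m=p=1$, the trace constraint reduces the analysis to two scalar kernels. This gives the following theorem, whose proof is in Appendix~\ref{app:siso}.

\begin{theorem}\label{thm:siso}
Let $m=p=1$, let Assumptions~\ref{ass:plant} and~\ref{ass:data} hold, and let
\[
T\ge2\tau+\frac3\sigma,\qquad\varepsilon\le\frac1{240\,\gamma}.
\]
Then~\eqref{eq:program} is feasible. For each of its solutions, the series defining $\Phi$ converges, $\hK$ exponentially stabilizes $P$, and $\|H(P,\hK)\|\le4\gamma$.
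\end{theorem}

The controller depends on the plant only through $Y$. It therefore stabilizes every plant in $\cS(\sigma,\gamma)$ that is consistent with the record.

The theorem can also be read as a tuning rule. Given $T$ and $\varepsilon<1/240$, choose $\gamma=1/(240\varepsilon)$ and $\sigma=(2\ln\gamma+3)/T$. Algorithm~\ref{alg} then has no free parameter, and it succeeds whenever the plant lies in the resulting class.

\section{Extension to multi-input multi-output systems}\label{sec:mimo}

For general $m$ and $p$, Lemma~\ref{lem:products} is applied to products of length $k$. The next theorem is proved in Appendix~\ref{app:mimo}.

\begin{theoremprime}
Let Assumptions~\ref{ass:plant} and~\ref{ass:data} hold, and suppose that, for some integer $k\ge1$,
\[
T\ge k\Big(2\tau+\frac3\sigma\Big),\qquad\varepsilon\le\frac1{240\,\gamma^{1+1/k}}.
\]
Then~\eqref{eq:program} is feasible. For each of its solutions, the series defining $\Phi$ converges, $\hK$ exponentially stabilizes $P$, and $\|H(P,\hK)\|\le3\gamma^{2-1/k}$.
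\end{theoremprime}

The choice $k=1$ gives the duration $2\tau+3/\sigma$ and the gain $3\gamma$. The choice $k=\lceil\ln\gamma\rceil$ tolerates $\varepsilon=1/(660\gamma)$.

In general $\hK$ is irrational. The following corollary, proved in Appendix~\ref{app:finite}, replaces it with a finite-dimensional controller whose stable part is a chain of first-order filters.

\begin{corollary}\label{cor:finite}
Under the hypotheses of Theorem~\ref{thm:siso} or Theorem~1$'$, one has $\hK=K_{\mathrm u}+K_{\mathrm s}$, where $K_{\mathrm u}$ is rational and $\|K_{\mathrm s}\|_\alpha<\infty$ for some $\alpha>0$. For every $\beta>0$, there are $\ell$ and constant matrices $C_0,\dots,C_\ell$ such that
\[
K'=K_{\mathrm u}+\sum_{j=0}^\ell\frac{C_j}{(s+\beta)^j}
\]
satisfies $\|K'-\hK\|\le1/(8\gamma^2)$. Every such $K'$ exponentially stabilizes $P$.
\end{corollary}

The condition on $K'$ involves known quantities only. If $P$ has a stabilizable and detectable finite-dimensional realization and $K'$ is realized minimally, then the closed-loop state matrix is Hurwitz.

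\section{Limits on duration and noise}\label{sec:lower}

The following theorem, proved in Appendix~\ref{app:lower}, shows that the requirements above are not due to the algorithm or to the use of pulses.

\begin{theorem}\label{thm:lower}
Let $m,p\ge1$ and $\sigma>0$. In each of the cases below, there are a set $\cF\subset\cS(\sigma,\gamma)$ and a plant $P_0\in\cF$ such that $|P-P_0|_T\le\varepsilon$ for all $P\in\cF$, and no controller stabilizes all the plants in $\cF$.
\begin{enumerate}
\item[(a)] $\gamma\ge32$, $T\le2\tau-6/\sigma$, and $\varepsilon\ge0$. If $\varepsilon>0$, the plants can be taken finite-dimensional.
\item[(b)] $\gamma\ge400$, $\varepsilon\ge800/\gamma$, and $T$ is arbitrary. The plants can be taken of order at most two.
\end{enumerate}
\end{theorem}

Consider any deterministic procedure that runs any number of tests from rest, each of duration at most $T$, and then returns a controller. Its inputs may depend on all earlier measurements. Suppose that the output noise is only known to satisfy $|v|_T\le\varepsilon|u|_T$ in each test. For every $P\in\cF$, the noise $v=(P_0-P)u$ is admissible and makes the measured output equal to $P_0u$. The procedure therefore returns the same controller for all of $\cF$, and it fails for some plant.

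In both constructions, the variation $\Omega$ of Section~\ref{sec:data} is at most an absolute constant times $\sigma$. A bandwidth bound above that level thus does not weaken the conclusion. The theorem concerns LTI controllers only. An adaptive controller can keep collecting information after time $T$.

\section{Conclusions}

The order of the plant is not needed for derivative-free stabilization from input-output data. It can be replaced by an achievable decay rate $\sigma$ and gain $\gamma$. For LTI controllers, large $\gamma$, and small enough errors, the shortest sufficient test lasts between $2\tau-6/\sigma$ and $2\tau+3/\sigma$. The largest tolerable relative error is of order $1/\gamma$. One convex program attains both limits, simultaneously in the SISO case and separately in the MIMO case.

It remains open whether they can be attained simultaneously for MIMO plants. The minimal total duration of a single MIMO trajectory, and the grid size needed in~\eqref{eq:program}, are also not determined here.

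\appendix

\subsection{Proof of Lemma~\ref{lem:products}}\label{app:products}

Let $D_i=H_i-WB_i$, and define
\[
\Lambda=[\,W\ \ \gamma^{-1}I_q\,],\quad M_i=\col(B_i,\gamma D_i),\quad\Gamma_i=M_i\Lambda .
\]
Then $H_i=\Lambda M_i$, and hence $H_i\Lambda=\Lambda\Gamma_i$. Write $\Gamma_i=J_i+\Delta_i$, where
\[
J_i=\begin{bmatrix}I&\gamma^{-1}B_i\\0&0\end{bmatrix},\qquad
\Delta_i=\begin{bmatrix}B_iW-I&0\\\gamma D_iW&D_i\end{bmatrix}.
\]
By~\eqref{eq:program},
\[
|J_i|_T\le2,\qquad|I-J_i|_T\le3,\qquad|\Delta_i|_T\le4\gamma\varepsilon\le1 .
\]
Let $Z_i=(I-\Gamma_1)\Gamma_i$, so that $X_i\Lambda=\Lambda Z_i$. Since $(I-J_1)J_i=0$,
\[
Z_i=(I-J_1)\Delta_i-\Delta_1J_i-\Delta_1\Delta_i,
\]
and therefore $|Z_i|_T\le(3+2+1)\,4\gamma\varepsilon=24\gamma\varepsilon$.

Next, $X_i\Lambda=(I-H_1)\Lambda\Gamma_i$ equals
\[
(I-H_1)W\,[\,I\ \ \gamma^{-1}B_i\,]+(I-H_1)\Lambda\,\Delta_i .
\]
One has $|(I-H_1)\Lambda|_T\le\max\{2\gamma\varepsilon,(1+\gamma)/\gamma\}\le2$. It follows that $|X_i\Lambda|_T\le4\gamma\varepsilon+8\gamma\varepsilon\le24\gamma\varepsilon$.

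Since $\Lambda\col(0,\gamma I_q)=I_q$, a product of $j$ factors can be written as
\[
X_{i_1}\cdots X_{i_j}=(X_{i_1}\Lambda)\,Z_{i_2}\cdots Z_{i_j}\col(0,\gamma I_q).
\]
Thus $|\Pi|_T\le\gamma(24\gamma\varepsilon)^j$. Also $\|X_i\|_\sigma\le(1+\gamma)\gamma\le2\gamma^2$, so~\eqref{eq:products} follows from~\eqref{eq:split}.

Finally, $X_1W=\Lambda Z_1\col(I_m,0)$. The first $m$ rows of $\Lambda$ form the constant matrix $[\,I_m\ \ \gamma^{-1}I_m\ \ 0\,]$, which has norm $1$. This proves the last claim.

\subsection{Proof of Lemma~\ref{lem:loop}}\label{app:loop}

The direct term of $\hH$ is idempotent, so $X$ and $\Phi$ are strictly proper. Hence $N_{11}$ has direct term $I$, the lower right block $N_{22}$ is strictly proper, and $\hK$ is well defined.

The kernel $\Phi$ commutes with $\hH$, and absolute convergence gives $\Phi-\Phi^2=X$. Therefore
\[
(\hH-\Phi)(I-\hH-\Phi)=X-\Phi+\Phi^2=0,
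\]
that is, $N^2=(I-2\Phi)N$.

By the definition of $\hK$, one has $N\col(\hK,I)=\col(0,\Sigma)$ for some kernel $\Sigma$. Multiplying on the left by $N$ gives
\[
N\col(0,\Sigma)=(I-2\Phi)\col(0,\Sigma).
\]
The last $p$ rows read $(I-2\Phi_{22}-N_{22})\Sigma=0$. The first factor has direct term $I$, so $\Sigma=0$.

By~\eqref{eq:char}, both sides of~\eqref{eq:loop} therefore vanish on $\col(\hK,I)$. They also agree on $\col(I,P)$, because $X_\star\col(I,P)=(I-\hH)\col(I,P)$. These two blocks form an invertible kernel, so~\eqref{eq:loop} holds.

\subsection{Proof of Proposition~\ref{prop:data}}\label{app:data}

Fix $j$. By linearity and time invariance, take $a_j=1$ and $t_j=0$. Write $w=w^-+w^+$, with the two terms supported in $t<0$ and in $t\ge0$. Since $w=\col(I,P)u$, one has $Hw=w$. Hence $(I-H)w^+=Hw^-$ on $t\ge0$. For $r<0$, the part of $H$ after time $-r$ has norm at most $\gamma\e^{\sigma r}$, so
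\begin{equation}\label{eq:past}
|(I-H)w^+|_T\le\gamma\int_{-\infty}^0\e^{\sigma r}|w(r)|_1\,\D r .
\end{equation}

Let $z_j=w^++\col(e_j,0)(\delta-\pi_h)$. On $[0,T]$, one has $We_j=z_j+\col(-d,v)$. The kernel $Hz_j$ lies in the range of $\col(I,P)$ and has direct term $\col(e_j,0)$. Thus
\[
[\,Hz_1\ \cdots\ Hz_m\,]=\col(I,P)(I+V)
\]
with $V$ strictly proper. On $[0,T]$,
\[
We_j-Hz_j=(I-H)w^++(G-G\pi_h)e_j+\col(-d,v).
\]
The claim follows from~\eqref{eq:past} by taking the maximum over $j$.

\subsection{Proof of Theorem~\ref{thm:siso}}\label{app:siso}

Feasibility follows from Lemma~\ref{lem:feasible}. Let $(\hH,B)$ be any solution. The hypotheses give
\[
24\gamma\varepsilon\le\tfrac1{10},\qquad2\gamma^2\e^{-\sigma T}\le2\e^{-3}<\tfrac1{10}.
\]

\emph{The kernel $X$.} Since $\tr\hH=1$, the Cayley--Hamilton theorem gives $X=\xi I$ with $\xi=\det\hH$. The first entry of $XW$ is $\xi$. By Lemma~\ref{lem:products}, $|\xi|_T\le24\gamma\varepsilon$ and $\|\xi\|_\sigma\le2\gamma^2$, so $\|\xi\|\le1/5$ by~\eqref{eq:split}. The series for $\Phi$ thus converges absolutely, and $\Phi=\varphi(\xi)I$ with $\|\varphi(\xi)\|<0.28$.

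\emph{The kernel $X_\star$.} By~\eqref{eq:true}, the scalar kernel $\xi_\star=\tr X_\star$ satisfies
\[
\xi_\star=B_\star(I-\hH)W_\star,\qquad HX_\star=\xi_\star H .
\]
Substituting $W_\star=W-E$ and $\hH=WB+D$ gives
\begin{multline*}
\xi_\star=(B_\star W)(1-BW)-B_\star DW\\
-B_\star E+(B_\star W)BE+B_\star DE .
\end{multline*}
Let $\nu=2\gamma\varepsilon\le1/120$. By~\eqref{eq:program} and Lemma~\ref{lem:feasible}, the five terms are bounded in $|\cdot|_T$ by $(1+\nu)\nu$, $2\nu$, $\nu$, $(1+\nu)\nu$, and $\nu^2$. Hence $|\xi_\star|_T\le6\nu\le1/20$. Also $\|\xi_\star\|_\sigma\le2\|X_\star\|_\sigma\le4\gamma^2$, so $\|\xi_\star\|\le1/4$ by~\eqref{eq:split}.

\emph{The closed loop.} Multiply~\eqref{eq:loop} on the left by $H$. Since $H\,H(P,\hK)=H(P,\hK)$, this gives
\begin{equation}\label{eq:scalar}
(1-\varphi(\xi)-\xi_\star)H(P,\hK)=\hH-(I-H)\hH-\varphi(\xi)H .
\end{equation}
Lemma~\ref{lem:products} with $H_1=H$, $H_2=\hH$, and $j=1$ yields $\|(I-H)\hH\|\le(\gamma+1)/10\le0.2\gamma$. The scalar factor in~\eqref{eq:scalar} is inverted by a Neumann series, and
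\[
\|H(P,\hK)\|\le\frac{(1+0.2+0.28)\gamma}{1-0.28-0.25}<4\gamma .
\]

The kernels $\xi$ and $\xi_\star$ have finite $\sigma$-norm. By dominated convergence, $\|\xi\|_\alpha<1/4$ and $\|\xi_\star\|_\alpha<1/2$ for some $\alpha\in(0,\sigma]$. Then $\|\varphi(\xi)\|_\alpha<1/2$, so $\|N\|_\alpha<\infty$, and~\eqref{eq:scalar} gives $\|H(P,\hK)\|_\alpha<\infty$.

\subsection{Proof of Theorem~1$'$}\label{app:mimo}

Feasibility again follows from Lemma~\ref{lem:feasible}. Apply Lemma~\ref{lem:products} with $H_1=\hH$ and $H_2=H$, so that the two factors are $X$ and $X_\star$. For a product $\Pi$ of length $j$, $1\le j\le k$, the hypotheses give
\[
\|\Pi\|\le\gamma^{1-j/k}10^{-j}+10^{-j}\le\gamma^{1-j/k}5^{-j}.
\]
In particular, products of length $k$ have norm at most $5^{-k}$. Cut a product of any length $j\ge1$ into blocks of length $k$ and at most one shorter block. This gives
\begin{equation}\label{eq:words}
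\|\Pi\|\le\mu\,5^{-j},\qquad\mu=\gamma^{1-1/k}\in[1,\gamma].
\end{equation}
Hence the series for $\Phi$ converges absolutely, $\|\Phi\|\le0.28\mu$, and $\|N\|\le1.28\gamma$.

For $n\ge1$, the kernel $(\Phi+X_\star)^n$ is a sum of such products with nonnegative coefficients. By~\eqref{eq:words},
\[
\|(\Phi+X_\star)^n\|\le\mu\big(\varphi(\tfrac15)+\tfrac15\big)^n\le\mu\,2^{-n}.
\]
Thus $I-\Phi-X_\star$ has an inverse of norm at most $1+\mu\le2\mu$. Lemma~\ref{lem:loop} gives $\|H(P,\hK)\|\le2.56\,\mu\gamma\le3\gamma^{2-1/k}$.

There are finitely many products of length at most $k$, and each has finite $\sigma$-norm. For some $\alpha\in(0,\sigma]$, those of length $k$ therefore have $\alpha$-norm at most $(9/40)^k$. Since $9/40<1/4$ and $9/40+\varphi(9/40)<1$, the same series converge in the $\alpha$-norm. Hence $\|N\|_\alpha$ and $\|H(P,\hK)\|_\alpha$ are finite.

\subsection{Proof of Corollary~\ref{cor:finite}}\label{app:finite}

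The following result of \cite{callier} is used; see also \cite[Sec.~7.1]{curtain}. Let $a,b$ be scalar kernels with finite $\alpha$-norm for some $\alpha>0$, and let $b$ have a nonzero direct term. Then $a/b$ is the sum of a strictly proper rational function with poles in $\re s\ge0$ and a kernel with finite $\alpha'$-norm for some $\alpha'>0$.

The two preceding proofs show that $\|N\|_\alpha<\infty$, and $\det N_{11}$ has direct term $1$. By Cramer's rule, this result gives $\hK=K_{\mathrm u}+K_{\mathrm s}$.

The functions $t^j\e^{-\beta t}$, $j\ge0$, span a dense subspace of $L^1[0,\infty)$. Indeed, if a bounded function annihilates all of them, its Laplace transform vanishes with all derivatives at $\beta$, so the function is zero. This gives $C_1,\dots,C_\ell$, and $C_0$ is the direct term of $K_{\mathrm s}$.

Let $H'=H(P,\hK)$ and $\Delta=\left[\begin{smallmatrix}0&K'-\hK\\0&0\end{smallmatrix}\right]$. In both theorems $\|H'\|\le4\gamma^2$. Hence $\|H'\Delta\|\le1/2$, and $\|H'\Delta\|_\alpha<1$ for small $\alpha>0$. The kernel
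\[
(I-H'\Delta)^{-1}H'(I-\Delta)
\]
has finite $\alpha$-norm, fixes $\col(I,P)$, and annihilates $\col(K',I)$. By~\eqref{eq:char}, it equals $H(P,K')$.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Rescale time so that $\sigma=1$. It suffices to treat $m=p=1$. Indeed, if a scalar plant $P$ belongs to $\cS(\sigma,\gamma)$, so does $Pe_1e_1^\top$. Moreover, for every matrix controller $K$, the entries of $H(P,K_{11})$ are entries of $H(Pe_1e_1^\top,K)$.

Both cases use $\psi(z)=2z/(1+z^2)$, which maps the open unit disk conformally onto $\mathbb C\setminus\{x\in\R:|x|\ge1\}$.

\emph{Case (a): the plants.} Let $L=\ln(\gamma/16)\ge\ln2$. Then $T\le2\ln\gamma-6<2L$. Define
\begin{gather*}
f=\Big(\frac{20}{s+20}\Big)^2,\qquad\Theta=\e^{-sL},\qquad F=\Theta f,\\
P_\kappa=F(1-\kappa F)^{-1},\qquad\kappa\in[-3,3].
\end{gather*}
The static controller $-\kappa$ gives $H(P_\kappa,-\kappa)=\col(1-\kappa F,F)[\,1\ \ \kappa\,]$. Since $\|F\|_\sigma=(20/19)^2\gamma/16$,
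\begin{equation}\label{eq:member}
\|H(P_\kappa,-\kappa)\|_\sigma\le3+12\|F\|_\sigma<3+0.84\gamma<\gamma .
\end{equation}
So $P_\kappa\in\cS(\sigma,\gamma)$. The kernel $P_\kappa-P_0=\kappa F^2(1-\kappa F)^{-1}$ vanishes on $[0,2L]$, and hence $|P_\kappa-P_0|_T=0$.

\emph{Case (a): the obstruction.} Suppose that $K$ stabilizes every $P_\kappa$. Then
\[
R_\kappa=P_\kappa(1-KP_\kappa)^{-1},\qquad Q=K(1-KF)^{-1}
\]
have finite norm, so their transforms are bounded and holomorphic in $\re s>0$. Direct computation gives
\[
(1+\kappa R_\kappa)(1-\kappa R_0)=1,\qquad R_0=F+F^2Q .
\]
By the first identity, $3R_0(s)$ takes no real value of modulus at least $1$. Thus $g=\psi^{-1}(3R_0)$ is holomorphic in $\re s>0$, with $|g|<1$ and $g=\frac32R_0(1+g^2)$. In particular $|g|\le3|R_0|$, and
\[
g-\tfrac32F=\tfrac32(F^2Q+R_0g^2)
\]
is $\Theta^2$ times a bounded holomorphic function. Multiplication by the inner function $\Theta^2$ preserves the supremum norm, and $|F|\le1$. Therefore
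\begin{equation}\label{eq:schur}
|g|\le1,\qquad|g-\tfrac32F|\le\tfrac52|\Theta|^2\quad\text{in }\re s>0 .
\end{equation}

No holomorphic function satisfies~\eqref{eq:schur}. By the Paley--Wiener theorem, $g$ would define a contraction on $L^2[0,\infty)$ whose outputs agree on $[0,2L]$ with those of $\frac32F$. Apply it to the indicator function of $[0,L]$, which has norm $\sqrt L$. On $[L,2L]$, the output is $\frac32$ times the delayed step response of $f$. The kernel $f$ is a probability density with mean $1/10$, so the average of the output over $[L,2L]$ is at least $\frac32(1-\frac1{10L})>1$. The output thus has norm greater than $\sqrt L$, a contradiction.

\emph{Case (a): finite-dimensional plants.} Let $\varepsilon>0$. Replace $\Theta$ with the rational inner function
\[
\Theta_n=\Big(\frac{2n-sL}{2n+sL}\Big)^n,
\]
and $F$ with $F_n=\Theta_nf$. For large $n$, the functions $\Theta_n$ are holomorphic and uniformly bounded in $\re s\ge-2$, and they converge pointwise to $\e^{-sL}$. By dominated convergence and Plancherel's theorem on the line $\re s=-2$, one has $\e^{2t}(F_n-F)\to0$ in $L^2$. The Cauchy--Schwarz inequality then gives $\|F_n-F\|_\sigma\to0$.

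Consequently,~\eqref{eq:member} holds for the new plants when $n$ is large. Inversion is continuous in $|\cdot|_T$ and $\kappa$ ranges over a compact set, so $\sup_\kappa|P_\kappa-P_0|_T\le\varepsilon$ for large $n$ as well.

Suppose that these families had common stabilizers for infinitely many $n$. The argument above would give functions $g_n$ that satisfy~\eqref{eq:schur} with $F_n$ and $\Theta_n$. By Montel's theorem, a subsequence would converge to a function that satisfies~\eqref{eq:schur} with $F$ and $\e^{-sL}$, which is impossible. Hence every sufficiently large $n$ gives the required family.

\emph{Case (b): the plants.} Let
\[
\bar P_\kappa=\frac1{s-1}+\frac\kappa{s+2},\quad
U_\kappa=\begin{bmatrix}1&0\\\frac\kappa{s+2}&1\end{bmatrix},\quad\kappa\in[-4,4].
\]
One has $H(\bar P_0,-3)=\col(1-\frac3{s+2},\frac1{s+2})[\,1\ \ 3\,]$, whose $\sigma$-norm is $15$. Let $\bar K_\kappa=-3(1-\frac{3\kappa}{s+2})^{-1}$. By~\eqref{eq:char},
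\[
H(\bar P_\kappa,\bar K_\kappa)=U_\kappa H(\bar P_0,-3)U_\kappa^{-1},
\]
and this kernel has $\sigma$-norm at most $5\cdot15\cdot5<400$.

Let $\lambda=400/\gamma\le1$ and $P_\kappa=\lambda\bar P_\kappa$. The entries of $H(P_\kappa,\bar K_\kappa/\lambda)$ are those of $H(\bar P_\kappa,\bar K_\kappa)$ multiplied by $1$, $\lambda$, or $1/\lambda$. Thus $P_\kappa\in\cS(\sigma,\gamma)$. Moreover, $\|P_\kappa-P_0\|\le2\lambda=800/\gamma\le\varepsilon$.

\emph{Case (b): the obstruction.} If $K$ stabilizes every $P_\kappa$, then $\bar K=\lambda K$ stabilizes every $\bar P_\kappa$. The kernels
\[
R_\kappa=\frac{\bar K(1-\bar K\bar P_\kappa)^{-1}}{s+2},\qquad S=(1-\bar K\bar P_0)^{-1},
\]
and $S/(s-1)$ then have finite norm. In particular, $S(1)=0$. Since $R_0=(S-1)(s-1)/(s+2)$, one has $R_0(1)=0$ and $R_0'(1)=-1/3$.

As before, $(1+\kappa R_\kappa)(1-\kappa R_0)=1$. Hence $g=\psi^{-1}(4R_0)$ maps $\re s>0$ into the unit disk, with $g(1)=0$ and $|g'(1)|=2/3$. This contradicts the Schwarz lemma, which gives $|g'(1)|\le1/2$.

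\emph{The variation $\Omega$.} In case (a), $G=\col(\kappa F,-F)$, and the total variation of $F$ is $40/\e$. The Plancherel argument also applies to $sF_n$, so the variation of $F_n$ tends to the same value. In case (b), $G$ is a combination of the functions $t^j\e^{-2t}$, $j\le2$, with coefficients bounded by an absolute constant. This proves the statement on $\Omega$ in Section~\ref{sec:lower}.

\end{document}
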